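\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\Sd}{\mathscr{S}'(\mR^m)}
\newcommand{\Sc}{\mathscr{S}'_{\mathrm{c}}(\mR^m)}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\title{Uniqueness of single-measurement phase contrast imaging:\\
a short proof by refocusing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In propagation-based phase contrast imaging, a detector records the intensity of
a known reference wave plus the wave scattered by an unknown sample. Maretzke
showed that one such hologram, known on any nonempty open set, determines a
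compactly supported complex object. His proof rests on the growth theory of
entire functions, including a minimum modulus theorem. We prove the same result
without any growth estimate. The difference of two holograms is a sum of three
terms. When the right one is brought into focus, it has compact support while the
others are real-analytic, so that they cannot cancel it. The argument treats the
nonlinear and the linearized problem together, in every dimension and for all
objects and reference waves admitted by the original theorem. Its only
computation is the expansion of a square in the Fresnel integral.
\end{abstract}

\section{Introduction}\label{S1}

A weakly absorbing sample leaves its mark mainly on the phase of a coherent X-ray
beam. Detectors do not register this phase, but free propagation behind the
sample converts it into interference fringes \cite{Paganin}. The resulting
near-field intensity pattern, or hologram, is one real function, whereas
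refraction and absorption amount to two. It is therefore not obvious that the
sample can be identified.

Jonas and Louis \cite{JL} proved uniqueness for compactly supported objects from
two holograms. Maretzke \cite{M15} then showed that one is enough. He continues
the data to $\mC^m$, restricts them to complex lines, and proves that Gaussians
with distinct exponents are linearly independent over the entire functions of
order at most one. This takes the Paley--Wiener--Schwartz growth bound, a
comparison of growth rates in a suitable complex direction, and a minimum modulus
theorem from \cite{Boas}. The independence statement is also an instance of
Borel's theorem on sums of exponentials \cite{Borel}, itself a result of growth
theory. Later work has provided stability estimates \cite{MH,M18} and
interpolation formulae \cite{Pal} for the linearized problem, as well as
uniqueness theorems for other models, such as the Helmholtz equation \cite{Nov}
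and partially coherent illumination \cite{HKM}.

The purpose of this paper is to remove growth theory from the proof of Maretzke's
theorem, which we restate. We write $\Sd$ for the tempered distributions, $\Sc$
for those of compact support, $\FF$ for the unitary Fourier transform, and
\[
 e_a(\xi):=\exp(a\,\xi\cdot\xi)\qquad(a\in\mC,\ \xi\in\mR^m).
\]

\begin{theorem}[{\cite[Theorem 1]{M15}}]\label{thm:1}
Fix $\alpha\in\mC\setminus\mR$, a nonzero $\check p\in\Sc$ and a function
$w\in\mathscr{C}^\infty(\mR^m)$ without zeros. The formulae
\[
 F(h):=|\FF(\check p)\,e_\alpha+\FF(wh)|^2,\qquad
 F_{\mathrm{lin}}(h):=F(h)-|\FF(wh)|^2
\]
define injective maps $\Sc\to\mathscr{C}^\infty(\mR^m)$. More strongly,
$h\mapsto F(h)_{|U}$ and $h\mapsto F_{\mathrm{lin}}(h)_{|U}$ are injective for
every nonempty open set $U\subset\mR^m$.
\end{theorem}

Our proof starts from an old idea in holography. Propagating a hologram brings
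one of two twin images into focus and leaves the other blurred \cite{Gabor}.
Outside the support of the object only the blurred one remains, which Koren,
Joyeux and Polack \cite{KJP} used to separate the two. The closest precursor is
the analysis of Maretzke and Hohage \cite[section 3]{MH}, who derive stability,
and hence uniqueness, from this principle for the linearized problem with plane
wave illumination and $L^2$ objects.

We add two observations. First, the quadratic term is simply a third image with a
focus of its own: as is well known, it is the Fourier transform of a compactly
supported autocorrelation. Second, although refocusing may be undefined when
$\Re\alpha\neq0$, one can always focus on a nonzero term whose Gaussian factor
has the largest modulus. Together these give the whole theorem.

Section~\ref{S2} recalls the imaging model and is not needed for the proof of
Theorem~\ref{thm:1}. That proof is contained in sections~\ref{S3} and~\ref{S4}.

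\section{Physical problem}\label{S2}

We use the paraxial and projection approximations, in the dimensionless
coordinates of \cite[section 2]{M15}. The field behind the sample is the product
of a known probe $p$ and an unknown transmission function $o$, which equals $1$
outside a bounded set. Up to a constant phase, propagation to the detector is the
map $\psi\mapsto w\,\FF(w\psi)$ with $w=e_{\I/2}$. In terms of the compactly
supported perturbation $h:=p\,(o-1)$, the hologram and its weak-object
linearization are
\begin{equation}\label{eq:I}
 I=|\FF(wp)+\FF(wh)|^2,\qquad I_{\mathrm{lin}}=I-|\FF(wh)|^2 .
\end{equation}
Plane waves and Gaussian beams have the form $p=p_0e_c$ with
$p_0\in\mC\setminus\{0\}$, where $c=0$ and $\Re c<0$, respectively. As in
\cite[Corollary 2]{M15}, Theorem~\ref{thm:1} applies to both.

\begin{cor}[Uniqueness from one hologram]\label{cor:2}
Let $p=p_0e_c$ with $p_0\ne0$, $\Re c\le0$ and $\Im c\neq-1/2$. Then the values of
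either $I$ or $I_{\mathrm{lin}}$ on a nonempty open set determine $o\in1+\Sc$.
\end{cor}

\begin{proof}
By the Gaussian integral, recalled as (C) below, $\FF(wp)$ is a nonzero multiple
of $e_\alpha$ with $\alpha=1/(4c+2\I)\notin\mR$. Theorem~\ref{thm:1}, with
$\check p$ a multiple of the Dirac measure at $0$, shows that the data
\eqref{eq:I} determine $h$, and thus $o=1+h/p$.
\end{proof}

The condition on $\Im c$ cannot be dropped. If $\Im c=-1/2$, then $wp/p_0$ is real
and even, so that $o$ and $\overline{o(-\,\cdot)}$ produce the same hologram.

\section{Mathematical preliminaries}\label{S3}

We call a function $\mR^m\to\mC$ \emph{analytic} if it is real-analytic. By the
identity theorem, such a function is zero as soon as it vanishes on a nonempty
open set. Besides this and Fourier inversion, we use three textbook rules
\cite[Theorems 7.1.14, 7.1.15 and 7.6.1]{Hor}. Let $u\in\Sc$, and let
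$\langle u,\cdot\rangle$ act in the variable $y$.
\begin{itemize}
\item[(A)] The function $L_u(z):=\langle u,\exp(z\cdot y)\rangle$ is holomorphic
 in $z\in\mC^m$, and $\FF(u)(\xi)=(2\pi)^{-m/2}L_u(-\I\xi)$.
\item[(B)] If $v\in\Sd$, then $u*v\in\Sd$ and
 $\FF(u*v)=(2\pi)^{m/2}\FF(u)\FF(v)$.
\item[(C)] If $a\ne0$ and $\Re a\le0$, then
 $\FF(e_a)=\FF^{-1}(e_a)=(-2a)^{-m/2}\,e_{1/(4a)}$ in $\Sd$, with the principal
 branch of the power.
\end{itemize}

Let $\BB:=\FF(\Sc)$ be the vector space of \emph{band-limited} functions. Its
elements are analytic by (A). It is closed under products by (B), and under
complex conjugation because
$\overline{\FF(u)}=\FF\bigl(\overline{u(-\,\cdot)}\bigr)$.

The one lemma we need is the familiar smoothing property of Fresnel propagation
and of heat flow; compare \cite[proof of Theorem 2.2]{M18}.

\begin{lemma}[Defocused images are analytic]\label{lem:3}
Let $f\in\BB$, $a\neq0$ and $\Re a\le0$. Then $fe_a$ is tempered and
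$\FF^{-1}(fe_a)$ is analytic.
\end{lemma}

\begin{proof}
Write $f=\FF(u)$ with $u\in\Sc$ and put $b:=1/(4a)$. By (B) and (C), $fe_a$ is a
constant multiple of the Fourier transform of $u*e_b\in\Sd$. Expanding the square
gives
\[
 (u*e_b)(x)=\bigl\langle u,\exp\bigl(b\,(x-y)\cdot(x-y)\bigr)\bigr\rangle
 =e_b(x)\,L_{e_bu}(-2bx),
\]
which is analytic in $x$ by (A), applied to $e_bu\in\Sc$.
\end{proof}

\section{Proof of the main result}\label{S4}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
For $h,\tilde h\in\Sc$, the functions $P:=\FF(\check p)$, $H:=\FF(wh)$ and
$\tilde H:=\FF(w\tilde h)$ lie in $\BB$. Hence $F(h)$ and $F_{\mathrm{lin}}(h)$
are well-defined analytic functions.

Suppose that the data of $h$ and $\tilde h$ agree on $U$. Being analytic, they
agree everywhere, and subtracting them gives
\begin{equation}\label{eq:three}
 f\,e_{\bar\alpha}+\bar f\,e_\alpha+g\,e_0=0\quad\text{on }\mR^m,
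 \qquad f:=\bar P\,(H-\tilde H),
\end{equation}
where $g:=|H|^2-|\tilde H|^2$ for $F$ and $g:=0$ for $F_{\mathrm{lin}}$. The
coefficients $f,\bar f,g$ lie in $\BB$, and the exponents $\bar\alpha,\alpha,0$
are distinct because $\alpha\notin\mR$.

Assume that $f\ne0$. Write the nonzero terms of \eqref{eq:three} as $f_je_{a_j}$,
numbered so that $\Re a_1$ is maximal. Divide by $e_{a_1}$ and then take the
inverse Fourier transform:
\begin{equation}\label{eq:focus}
 \FF^{-1}(f_1)=-\sum_{j>1}\FF^{-1}\bigl(f_j\,e_{a_j-a_1}\bigr).
\end{equation}
Lemma~\ref{lem:3} applies to each summand, since $a_j-a_1\neq0$ and
$\Re(a_j-a_1)\le0$. So the right-hand side is analytic, while the left-hand side
has compact support. By the identity theorem both are zero, contradicting
$f_1\neq0$.

Thus $\bar P\,(H-\tilde H)=0$. As $\check p\ne0$, the open set $\{P\neq0\}$ is
nonempty. The analytic functions $H$ and $\tilde H$ agree there, hence
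everywhere. Therefore $wh=w\tilde h$, and multiplication by the smooth function
$1/w$ gives $h=\tilde h$.
\end{proof}

\section{Conclusions}\label{S5}

Uniqueness from a single hologram comes down to the fact that a nonzero analytic
function cannot have compact support. The proof in \cite{M15} already needs the
analyticity of band-limited functions and the identity theorem, in order to pass
from $U$ to the whole detector plane. Equation \eqref{eq:focus} shows that using
these two facts once more, after refocusing, finishes the argument. The rules (B)
and (C) that carry out the refocusing are the ones from which the Fresnel
propagator is derived in the first place.

In particular, the Paley--Wiener--Schwartz bound, the notions of order and type,
the reduction to one variable and the comparison of growth rates are no longer
needed. Neither is the minimum modulus theorem, or any substitute for it such as
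the Phragm\'en--Lindel\"of principle or Jensen's formula. The growth method does
yield a more general auxiliary result, since \cite[Lemma 6]{M15} admits arbitrary
entire coefficients of order at most one. We do not recover that lemma, but only
band-limited coefficients occur in Theorem~\ref{thm:1}.

The tomographic uniqueness result \cite[Corollary 3]{M15} is deduced from the
single-projection statement, and that deduction is unaffected by the change of
proof. Like the original argument, ours is qualitative. For stability in the
linearized setting we refer to \cite{MH,M18}.

\end{document}
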